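\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\la}{{\bm\lambda}}
\newcommand{\te}{{\bm\theta}}

\begin{document}

\title{Likelihood ratio ordering of parallel systems\\ with any number of Weibull components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{n:n}^{\lambda}$ and $X_{n:n}^{\theta}$ be the lifetimes of two parallel systems of $n$ independent Weibull components with common shape $\alpha$ and scale parameters $\lambda_1\le\dots\le\lambda_n$ and $\theta_1\le\dots\le\theta_n$, and let $D_k=\sum_{i\le k}(\lambda_i-\theta_i)$. For $0<\alpha\le1$ and every $n\ge2$, we prove that $X_{n:n}^{\lambda}$ is smaller than $X_{n:n}^{\theta}$ in the likelihood ratio order if $0\le D_j\le 8D_k$ for all $k<j$. No constant above $1+e^2\approx8.39$ works for all $n$. For $0<\alpha\le1/2$ we find the exact constants, and we prove a characterization: the order holds for the given parameters and all their common positive translates if and only if $\sum_i e^{-s\theta_i}/\sum_i e^{-s\lambda_i}$ is increasing in $s>0$.
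\end{abstract}

\section{Introduction}

The effect of heterogeneity on the lifetime of a parallel system has been studied mostly for exponential components; see the review by \citet{BZ13}. For Weibull components, as for exponential ones, the likelihood ratio order is much better understood with two components than with many.

Consider independent lifetimes $X_{\lambda_i}\sim W(\alpha,\lambda_i)$, $i=1,\dots,n$, with survival functions $e^{-(\lambda_it)^\alpha}$, $t>0$. Their maximum $X_{n:n}^{\lambda}$ has distribution function, reverse hazard rate and density
\begin{equation}\label{eq:rh}
F_{n:n}^{\lambda}(t)=\prod_{i=1}^n\bigl(1-e^{-(\lambda_it)^\alpha}\bigr),\qquad
r_{n:n}^{\lambda}(t)=\frac{\alpha}{t}\sum_{i=1}^n u\bigl((\lambda_it)^\alpha\bigr),\qquad
f_{n:n}^{\lambda}=F_{n:n}^{\lambda}\,r_{n:n}^{\lambda},
\end{equation}
where $u(x)=x/(e^x-1)$.

For $\alpha=1$ and $n=2$, \citet{DKR97} showed that $X_{n:n}^{\lambda}\le_{lr}X_{n:n}^{\theta}$ when $\te$ majorizes $\la$. \citet{ZB11,ZB12} treated weak majorization and multiple-outlier exponential models, in which each vector takes two values. \citet{TK15} proved the majorization theorem for $0<\alpha\le1$, both for $n=2$ and for multiple-outlier models, and left general vectors with $n>2$ as an open problem. The case of a homogeneous $\la$ is due to \citet{KX07} and \citet{FB16}. For two exponential components, larger regions of comparability were found by \citet{WL15}, \citet{EW19} and \citet{WC21}. For $n$ exponential components, \citet{WZ16} gave a sufficient condition called the $d$-larger order. \citet{WC22} conjectured that their $l$-order is also sufficient, and proved this for $n\le5$.

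In this article, both systems may have any number of distinct scale parameters. Majorization alone is then insufficient (Example \ref{ex:maj}), and we ask what should take its place. With $D_k$ as in the abstract, weak majorization means that all $D_k\ge0$. For $0<\alpha\le1$ we show that it is enough to add that the sequence $D_k$ never rises by more than a factor of $8$. This follows from Theorem \ref{th:eight}, which also yields all the likelihood ratio comparisons of Torrado and Kochar.

Majorization is unchanged when the same constant is added to all the parameters. For $0<\alpha\le1/2$ and every $n$, Theorem \ref{th:char} identifies the weakest condition with this invariance that implies the likelihood ratio order: it is the monotonicity of $\sum_i e^{-s\theta_i}/\sum_i e^{-s\lambda_i}$. In the same range of $\alpha$, Theorem \ref{th:sharp} replaces $8$ by optimal constants, which decrease from $12.016\ldots$ to $1+e^2$.

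For $1/2<\alpha\le1$ we only locate the best constant valid for all $n$ in $[8,1+e^2]$. The characterization fails for some $n$ when $\alpha\ge5/6$, and we do not decide it for $1/2<\alpha<5/6$. We make no direct comparison with the $d$-larger order or the $l$-order, and no claim about the conjecture of Wang and Cheng.

Section \ref{sec:def} fixes the terminology, Section \ref{sec:pre} contains four lemmas, and Section \ref{sec:main} gives the comparisons, with examples showing their limits.

\section{Basic definitions}\label{sec:def}

The words \emph{increasing} and \emph{decreasing} are used in the weak sense. Let $X$ and $Y$ have distribution functions $F$ and $G$ and positive densities $f$ and $g$ on $(0,\infty)$.

\begin{definition}
We write $X\le_{rh}Y$ (reverse hazard rate order) if $G/F$ is increasing, and $X\le_{lr}Y$ (likelihood ratio order) if $g/f$ is increasing.
\end{definition}

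The second order implies the first, which is equivalent to $f/F\le g/G$. Both are preserved when $X$ and $Y$ are raised to the same positive power; see \citet{SS07}.

From now on $n\ge2$, and $\la$ and $\te$ have positive entries \emph{arranged in increasing order}. The vectors $\la+c$ and $\la^\beta$ are formed entrywise. We put
\[
D_k=\sum_{i=1}^k(\lambda_i-\theta_i),\qquad
S(x)=\sum_{i=1}^n\bigl[\min(x,\lambda_i)-\min(x,\theta_i)\bigr],\qquad
L_\lambda(s)=\sum_{i=1}^ne^{-s\lambda_i}.
\]

\begin{definition}
We write $\la\preceq^w\te$ (weak majorization) if $D_k\ge0$ for all $k$, and $\la\preceq^m\te$ (majorization) if in addition $D_n=0$.
\end{definition}

Let $N_\lambda(x)$ be the number of $i$ with $\lambda_i\le x$, and let $D_0=0$. The sum $\sum_i\min(x,\lambda_i)$ is the minimum over $0\le k\le n$ of $\lambda_1+\dots+\lambda_k+(n-k)x$, attained at $k=N_\lambda(x)$. Hence
\begin{equation}\label{eq:SD}
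D_{N_\lambda(x)}\le S(x)\le D_{N_\theta(x)},
\end{equation}
and so $\la\preceq^w\te$ gives $S\ge0$. The function $S$ vanishes near $0$, is eventually constant, and has derivative $N_\theta-N_\lambda$ outside a finite set. Thus, for smooth $\varphi$ on $(0,\infty)$ with $\varphi'(\infty)=0$,
\begin{equation}\label{eq:parts}
\sum_{i=1}^n\bigl[\varphi(\lambda_i)-\varphi(\theta_i)\bigr]=\int_0^\infty\varphi'(x)S'(x)\,dx=-\int_0^\infty\varphi''(x)S(x)\,dx.
\end{equation}

\begin{definition}
We write $\la\preceq^L\te$ if $L_\theta(s)/L_\lambda(s)$ is increasing in $s>0$.
\end{definition}

Up to its direction, this is the Laplace transform ratio order of \citet{SW97} between the empirical distributions of the two vectors.

\section{Preliminary results}\label{sec:pre}

For $x>0$, let
\[
v(x)=x+u(x)=e^xu(x),\qquad w=uv=\frac{(x/2)^2}{\sinh^2(x/2)},\qquad \kappa=u+v=x\coth\frac x2,\qquad q=-u'.
\]
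The functions $u$ and $v$ are those used by \citet{TK15}, with shape $1$. Both $u$ and $w$ decrease strictly from $1$ to $0$, while $v$ and $\kappa$ increase strictly to infinity from $1$ and $2$, respectively. Differentiation gives
\begin{equation}\label{eq:der}
xq=u(v-1),\quad xv'=v(1-u),\quad x\kappa'=\kappa-2w,\quad x^2u''=-xw'=w(\kappa-2).
\end{equation}
In particular $u$ is strictly convex and $0<q<u$. Also $(q/u)'=(1-w)/x^2>0$, so $u$ is log-concave. For a constant $K$, define
\begin{equation}\label{eq:g}
g_K=w'-Ku'=u-q(\kappa-K).
\end{equation}

\begin{lemma}\label{lem:shape}
For $K\ge2$ there is a point $x^*$ such that $g_K'<0$ on $(0,x^*)$ and $g_K'>0$ on $(x^*,\infty)$. It satisfies
\[
\kappa(x^*)=K+2+\eta(x^*),\qquad\text{where }\ \eta=\frac{2(1-w)}{\kappa-2}>0 .
\]
\end{lemma}

\begin{proof}
Since $v'=1-q$ and $\kappa'=1-2q$, we have $g_K'=u''(\kappa-K)-2qv'$. By (\ref{eq:der}),
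\[
2qv'=\frac{2w(\kappa-1-w)}{x^2}=(2+\eta)u''.
\]
Therefore $g_K'=u''(\tau-K)$ with $\tau=\kappa-2-\eta$. Where $\kappa\le4$ we have $\tau<2\le K$. Where $\kappa\ge4$,
\[
x\tau'=x\kappa'+\frac{2xw'}{\kappa-2}+\frac{2(1-w)x\kappa'}{(\kappa-2)^2}\ge\kappa-4w>0 .
\]
As $\tau(\infty)=\infty$, the function $\tau-K$ has exactly one zero, where it changes from negative to positive.
\end{proof}

\begin{lemma}\label{lem:seven}
If $a>0$ and $K\ge\kappa(a)$, then $g_K(a)+7g_K(x)\ge0$ for all $x>0$.
\end{lemma}

\begin{proof}
As $g_K$ increases with $K$, we may take $K=\kappa(a)$, so that $g_K(a)=u(a)$. By Lemma \ref{lem:shape} we may take $x=x^*$. Write $u_1,v_1,w_1$ for values at $a$, and $u,v,q,\eta$ for values at $x^*$. Since $\kappa(x^*)>\kappa(a)$, the number $\delta=u_1-u$ is positive. Put $A=v_1+\delta$. The equation $\kappa(x^*)-\kappa(a)=2+\eta$ gives
\[
x^*-a=2+\eta+2\delta,\qquad v=A+2+\eta .
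\]
Moreover $\kappa(x^*)>4>\kappa(3.8)$. So log-concavity yields
\begin{equation}\label{eq:four}
\frac{u_1}{u}\ge\frac{u(x^*-2)}{u(x^*)}\ge\frac{u(1.8)}{u(3.8)}>4,\qquad\text{and hence}\qquad \delta\ge\tfrac34u_1 .
\end{equation}
From $qv=q(x^*+u)=u(v-1+q)$ and $u/v=e^{-x^*}$ we obtain
\[
-g_K(x^*)=q(2+\eta)-u=\frac{u_1}{v_1}\,e^{-2-2\delta}\,e^{-\eta}\bigl[A(1+\eta)+\eta(2+\eta)+q(2+\eta)\bigr].
\]
The function $e^{-y}[A(1+y)+y(2+y)]$ has derivative $e^{-y}(2-Ay-y^2)$. On $y\ge0$ it is therefore largest at $\varepsilon=\varepsilon(A)=(\sqrt{A^2+8}-A)/2$, where its value is
\[
(A+\varepsilon)(1+\varepsilon+\varepsilon^2/2)e^{-\varepsilon}\le A+\varepsilon .
\]
Also $e^{-\eta}(2+\eta)q\le2u$, and $A+2u\le v_1+\frac54u_1$ by (\ref{eq:four}). Thus
\[
-g_K(x^*)\le\frac{u_1}{v_1}\,e^{-2-2\delta}\bigl[v_1+\tfrac54u_1+\varepsilon(A)\bigr].
\]
We want this to be at most $u_1/7$. Now $e^2/7>19/18$ and $e^{2\delta}\ge1+\frac32u_1(1+\frac34u_1)$. With $P=w_1(1+\frac34u_1)$, it is therefore enough that
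\[
\varepsilon(A)\le\frac{v_1}{18}+\frac{19}{12}P-\frac54u_1 .
\]
Let $B=v_1+\frac34u_1=\frac14v_1+\frac34\kappa(a)$. Then $A\ge B\ge\max(v_1,7/4)$ and $P\ge u_1B$. Since $\varepsilon$ is decreasing, it remains to check
\begin{equation}\label{eq:table}
\varepsilon(B)\le\frac{v_1}{18}+P\Bigl(\frac{19}{12}-\frac{5}{4B}\Bigr).
\end{equation}
On an interval of values of $a$, $v_1$ is smallest at the left end and $P$ at the right end. This gives the following bounds.
\begin{center}
\begin{tabular}{c|ccc|cc}
$a$ & $v_1\ge$ & $B\ge$ & $P\ge$ & left side $\le$ & right side $\ge$\\\hline
$(0,2]$ & 1 & 1.75 & 0.89 & 0.789 & 0.828\\
$[2,3]$ & 2.31 & 2.31 & 0.55 & 0.671 & 0.701\\
$[3,4]$ & 3.15 & 3.15 & 0.32 & 0.542 & 0.554\\
$[4,5]$ & 4.07 & 4.07 & 0.175 & 0.444 & 0.449\\
$[5,6]$ & 5 & 5 & 0.09 & 0.373 & 0.397\\
$[6,\infty)$ & 6 & 6 & 0 & 0.317 & 0.333
\end{tabular}
\end{center}
So (\ref{eq:table}) holds for every $a>0$.
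\end{proof}

The next lemma relies on two published results.

\begin{description}
\item[(I)] Let $\xi(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)$ be Riemann's function. In the classical representation $\xi(\frac12+z)=\int_{-\infty}^\infty e^{zx}\Phi(x)\,dx$, the kernel $\Phi$ is positive and log-concave on $\mathbb R$. This follows from \citet{CV88}; see \citet[Theorem 4.5]{Cs15}, where the kernel is rescaled.
\item[(II)] For $0<\beta<1$, let $Z_\beta$ be the positive stable variable with $Ee^{-yZ_\beta}=e^{-y^\beta}$. Then $Z_\beta^r$ has a unimodal density for every $r>-\beta$, $r\ne0$ \citep[part (a) of the Theorem]{Si12}.
\end{description}

The use of $2\xi$ as the Mellin transform of a random variable is known; see \citet{BPY01}.

\begin{lemma}\label{lem:mix}
For $0<\alpha\le1/2$ there is a positive random variable $T$ such that $\log T$ has a positive log-concave density on $\mathbb R$ and
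\[
u(y^\alpha)=Ee^{-yT},\qquad y>0 .
\]
\end{lemma}

\begin{proof}
Since $\xi(1)=1/2$, there is a variable $Y$ for which $\log Y$ has the log-concave density $2e^{x/2}\Phi(x)$, and $EY^z=2\xi(1+z)$. Let $V$ be uniform on $(0,1)$ and independent of $Y$, and put $R=2\sqrt\pi\,VY$. For $z>0$, the duplication formula gives
\begin{align*}
\int_0^\infty x^{z-1}Ee^{-x^2/R^2}dx&=\tfrac12\Gamma(z/2)\,(2\sqrt\pi)^z\,\frac{2\xi(1+z)}{1+z}\\
&=\frac{2^z}{\sqrt\pi}\,\Gamma\Bigl(1+\frac z2\Bigr)\Gamma\Bigl(\frac{1+z}2\Bigr)\zeta(1+z)\\
&=\Gamma(1+z)\zeta(1+z)=\int_0^\infty x^{z-1}u(x)\,dx .
\end{align*}
By uniqueness of Mellin transforms, $u(x)=Ee^{-x^2/R^2}$. Let $\beta=2\alpha$, and take $Z_\beta$ independent of $(V,Y)$, with $Z_1=1$. Then $T=R^{-1/\alpha}Z_\beta$ has Laplace transform $u(y^\alpha)$, and
\[
\log T=-\alpha^{-1}\log(2\sqrt\pi\,Y)+J,\qquad J=-\alpha^{-1}\log V+\log Z_\beta .
\]
The first summand has a positive log-concave density, and convolution preserves log-concavity. So it suffices to show that $J$ has a log-concave density. If $\beta=1$, then $J$ is exponential and we are done.

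Let $\beta<1$, and let $p$ be the density of $\log Z_\beta$, which is smooth and positive. The density of $J$ is $\alpha e^{-\alpha x}H(x)$, where
\[
h(x)=e^{\alpha x}p(x),\qquad H(x)=\int_{-\infty}^xh(y)\,dy .
\]
We must show that $h/H$ is decreasing. The density of $Z_\beta^r$ at $e^{rx}$ is $e^{-rx}p(x)/|r|$. Hence (II), with $r=c-\alpha$, shows that $e^{-cx}h(x)$ is unimodal for every $c>0$, $c\neq\alpha$.

Suppose that $(h/H)'(x_0)>0$. Then we can choose $c\ne\alpha$ with
\[
\frac{h(x_0)}{H(x_0)}<c<\frac{h'(x_0)}{h(x_0)} .
\]
The unimodal function $e^{-cx}h(x)$ has a positive derivative at $x_0$, so it increases on $(-\infty,x_0]$. There $h(x)\le h(x_0)e^{c(x-x_0)}$, and integration gives $H(x_0)\le h(x_0)/c$. This contradicts the choice of $c$.
\end{proof}

For $j\ge2$, let $s_j$ be the unique root in $(2,\infty)$ of
\begin{equation}\label{eq:Cj}
(j-1)e^{s}=\frac{s+2}{s-2},\qquad\text{and put}\qquad C_j=1+e^{s_j}.
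\end{equation}
The roots $s_j$ decrease to $2$. Thus $C_2\approx12.016$, $C_3\approx10.28$, and $C_j$ decreases to $1+e^2$. For ${\bm x}\in\mathbb R^n$, define
\begin{equation}\label{eq:M}
M({\bm x})=\frac{\sum_i x_ie^{-x_i}}{\sum_i e^{-x_i}},\qquad
\gamma_i=e^{-x_i}\bigl(1+M({\bm x})-x_i\bigr),\qquad\text{so that}\qquad
\frac{\partial M}{\partial x_i}=\frac{\gamma_i}{\sum_l e^{-x_l}} .
\end{equation}

\begin{lemma}\label{lem:gibbs}
If $x_1\le\dots\le x_n$ and $2\le j\le n$, then $\gamma_1+(C_j-1)\gamma_j\ge0$. Equality holds when $j=n$ and $x_1=\dots=x_{j-1}=x_j-s_j$.
\end{lemma}

\begin{proof}
A translation of ${\bm x}$ multiplies all the $\gamma_i$ by one positive factor, so assume $x_1=0$. Write
\[
y=x_j,\qquad s=s_j,\qquad c=\frac{s+2}{s-2},\qquad \rho=\rho(y)=\frac1{1+(j-1)e^y}.
\]
The mean of $x_1,\dots,x_j$ with weights $e^{-x_i}$ is at least $ye^{-y}/(j-1+e^{-y})=y\rho$, and the remaining $x_i$ are at least $y$. Hence $M({\bm x})\ge y\rho$. Since $e^{s-y}=c\rho/(1-\rho)$,
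\[
\gamma_1+e^s\gamma_j\ge1+y\rho+e^{s-y}(1+y\rho-y)=\frac{1-(c-1)\chi(y)}{1-\rho},\qquad \chi(y)=y\rho(1-\rho)-\rho .
\]
We have $\chi'(y)=\rho(1-\rho)[2-y(1-2\rho)]$. The function $y(1-2\rho)$ increases on $y\ge0$, and it equals $2$ at $y=s$, where $\rho=(s-2)/(2s)$. Therefore $\chi(y)\le\chi(s)=(s-2)/4=1/(c-1)$, which proves the inequality. In the stated case every step is an equality.
\end{proof}

\section{Main results}\label{sec:main}

We begin by noting that the theorem of Torrado and Kochar cannot be carried over to $n>2$ unchanged. For three exponential components, such a failure was already observed by \citet{BEP94}.

\begin{example}\label{ex:maj}
Let $n\ge3$, $\alpha>0$, $\la=(1,3,3,4,\dots,4)$ and $\te=(1,2,4,4,\dots,4)$. Then $\la\preceq^m\te$, and $f^\theta_{n:n}(t)/f^\lambda_{n:n}(t)\to1$ as $t\to\infty$. If this ratio were increasing, it would be at most $1$, and the two densities would coincide. But $F^\theta_{n:n}(t)/F^\lambda_{n:n}(t)\to(8/9)^\alpha$ as $t\to0$. So $X^\lambda_{n:n}\nleq_{lr}X^\theta_{n:n}$.
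\end{example}

In this example $S$ vanishes on $[1,2]$ and then becomes positive. The next theorem shows that a bound on the growth of $S$ restores the order.

\begin{theorem}\label{th:eight}
Let $X^\lambda_{n:n}$ and $X^\theta_{n:n}$ be the lifetimes of parallel systems with independent $W(\alpha,\lambda_i)$ and $W(\alpha,\theta_i)$ components, where $0<\alpha\le1$. Suppose that $\la\preceq^w\te$ and that one of the following holds:
\begin{itemize}
\item[(a)] $S(y)\le8S(x)$ whenever $\lambda_1\le x\le y$;
\item[(b)] $S(x)/(x-\lambda_1)$ is decreasing in $x>\lambda_1$.
\end{itemize}
Then $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$.
\end{theorem}

\begin{proof}
Weak majorization will be used only through $S\ge0$. First let $\alpha=1$, and put $U_\lambda=\sum_iu(\lambda_it)$ and $Q_\lambda=\sum_iw(\lambda_it)$. From (\ref{eq:rh}) and $xu'=u-w$,
\begin{equation}\label{eq:score}
t\,\frac{d}{dt}\log f^\lambda_{n:n}(t)=U_\lambda-\frac{Q_\lambda}{U_\lambda}.
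\end{equation}
Consequently
\[
I:=tU_\theta\,\frac{d}{dt}\log\frac{f^\theta_{n:n}(t)}{f^\lambda_{n:n}(t)}=Q_\lambda-Q_\theta-K(U_\lambda-U_\theta),\qquad K=U_\theta+\frac{Q_\lambda}{U_\lambda}.
\]
We need $I\ge0$. The hypotheses are unaffected when both vectors are multiplied by $t$, so we may take $t=1$. Applying (\ref{eq:parts}) to $\varphi=w-Ku$ gives
\[
I=-\int_0^\infty g_K'(x)S(x)\,dx .
\]
Write $a=\lambda_1$. Applying (\ref{eq:parts}) to the convex function $u$ gives $U_\theta\ge U_\lambda\ge u(a)$. Also $Q_\lambda/U_\lambda\ge v(a)$, as it is a weighted mean of the $v(\lambda_i)$. Thus $K\ge\kappa(a)$, and the point $x^*$ of Lemma \ref{lem:shape} exceeds $a$. In particular, the interval $(0,a)$ contributes a nonnegative amount to $I$.

Under (a), let $m$ be the minimum of $S$ on $[a,x^*]$. Then $S\le8m$ on $[x^*,\infty)$. Since $g_K(\infty)=0$, Lemmas \ref{lem:shape} and \ref{lem:seven} give
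\[
I\ge m\bigl[g_K(a)-g_K(x^*)\bigr]+8m\,g_K(x^*)=m\bigl[g_K(a)+7g_K(x^*)\bigr]\ge0 .
\]
Under (b), let $m=S(x^*)/(x^*-a)$. Then $S(x)-m(x-a)$ is nonnegative on $[a,x^*]$ and nonpositive afterwards, so
\[
I\ge-m\int_a^\infty g_K'(x)(x-a)\,dx=m\int_a^\infty g_K(x)\,dx=m\,u(a)\bigl[K-v(a)\bigr]\ge0 .
\]

Now let $\alpha<1$. The variables $X_{\lambda_i}^\alpha$ are exponential with rates $\lambda_i^\alpha$. So it is enough to show that the function $S_\alpha$ associated with $\la^\alpha$ and $\te^\alpha$ inherits the hypotheses. With $\psi(x)=x^\alpha$ we have $S_\alpha'(\psi(x))=S'(x)$, and therefore
\begin{equation}\label{eq:Sa}
S_\alpha(\psi(x))=\psi'(x)S(x)+\int_0^x|\psi''(z)|S(z)\,dz\ge0 .
\end{equation}
If (a) holds and $a\le x\le y$, then $\psi'(y)+\int_x^y|\psi''|=\psi'(x)$ yields
\[
S_\alpha(\psi(y))\le8\psi'(x)S(x)+\int_0^x|\psi''(z)|S(z)\,dz\le8S_\alpha(\psi(x)).
\]
If (b) holds, fix a point $x>a$ where $S$ is differentiable, and let $c=S(x)/(x-a)$. Then $S'(x)\le c$, and $S(z)\ge c(z-a)$ on $[a,x]$. Inserting this in (\ref{eq:Sa}) gives
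\[
S_\alpha(\psi(x))\ge c\,[\psi(x)-\psi(a)]\ge S_\alpha'(\psi(x))\,[\psi(x)-\psi(a)] .
\]
Hence $S_\alpha$ satisfies (b).
\end{proof}

Note that, when $\la\preceq^w\te$, condition (b) holds if no $\theta_i$ lies strictly between $\lambda_1$ and $\lambda_n$. Indeed, $S$ is then nonnegative, concave on $[\lambda_1,\lambda_n]$ and decreasing afterwards. This covers majorization with $n=2$, with multiple outliers, or with a homogeneous $\la$. Thus Theorem \ref{th:eight} contains the majorization theorems of \citet{TK15} and the theorem of \citet{FB16}. Condition (a) lets the two vectors interlace freely, and it can be checked from the partial sums.

\begin{corollary}\label{cor:eight}
For independent Weibull components with common shape $0<\alpha\le1$,
\[
0\le D_j\le8D_k\ \text{ for all }1\le k<j\le n\quad\Rightarrow\quad X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}.
\]
\end{corollary}

\begin{proof}
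The hypothesis gives $\la\preceq^w\te$. For $\lambda_1\le x\le y$, put $k=N_\lambda(x)\ge1$ and $j=N_\theta(y)$. If $j\ge k$, then (\ref{eq:SD}) gives $S(y)\le D_j\le8D_k\le8S(x)$. If $j<k$, then $N_\theta<N_\lambda$ on $[x,y]$, so $S(y)\le S(x)$. Hence (a) holds.
\end{proof}

For instance, the corollary applies to $\la=(2,6,9,12)$ and $\te=(1,3,5,20)$, for which the $D_k$ are $1,4,8,0$.

Like majorization, the condition of Corollary \ref{cor:eight} is invariant under common translations of the parameters. For $\alpha\le1/2$ we now find the weakest sufficient condition with this property.

\begin{theorem}\label{th:char}
For parallel systems of $n$ independent Weibull components with common shape $\alpha$, consider the statements
\begin{itemize}
\item[(i)] $\la\preceq^L\te$;
\item[(ii)] $X^{\lambda+c}_{n:n}\le_{lr}X^{\theta+c}_{n:n}$ for every $c\ge0$.
\end{itemize}
For every $\alpha>0$, (ii) implies (i). For $0<\alpha\le1/2$ the two are equivalent, and they imply that $r^\theta_{n:n}/r^\lambda_{n:n}$ is increasing.
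\end{theorem}

\begin{proof}
Assume (ii). For $s,c>0$, define $t_c(s)$ by $t_c(s)^\alpha=sc^{1-\alpha}/\alpha$; it increases with $s$. As $c\to\infty$ with $s$ fixed,
\[
\bigl((\lambda_i+c)t_c(s)\bigr)^\alpha=\frac{sc}{\alpha}+s\lambda_i+o(1),
\]
and similarly for $\theta_i$. So both distribution functions tend to $1$ at $t_c(s)$. Since $u(x)\sim xe^{-x}$ at infinity, (\ref{eq:rh}) gives
\[
\frac{f^{\theta+c}_{n:n}(t_c(s))}{f^{\lambda+c}_{n:n}(t_c(s))}\longrightarrow\frac{L_\theta(s)}{L_\lambda(s)} .
\]
A pointwise limit of increasing functions is increasing, so (i) holds.

Now assume (i) and $\alpha\le1/2$. As (i) is translation invariant, it suffices to treat $c=0$. Let $\omega$ be the density of $\log T$ in Lemma \ref{lem:mix}. By (\ref{eq:rh}),
\[
r^\lambda_{n:n}(t)=\frac\alpha t\,EL_\lambda(tT)=\frac\alpha t\int_{-\infty}^\infty L_\lambda(e^x)\,\omega(x-\log t)\,dx .
\]
Therefore
\[
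\frac{r^\theta_{n:n}(t)}{r^\lambda_{n:n}(t)}=\int_{-\infty}^\infty\frac{L_\theta(e^x)}{L_\lambda(e^x)}\,\nu_t(x)\,dx,
\]
where $\nu_t$ is the probability density proportional to $L_\lambda(e^x)\,\omega(x-\log t)$.

We finish with the usual total positivity argument \citep{Ka68}. Because $\omega$ is log-concave, $\nu_{t'}/\nu_t$ is increasing when $t'>t$, so $\nu_t$ is stochastically increasing in $t$. The function $L_\theta/L_\lambda$ is increasing and equals $1$ at $s=0$. Hence $r^\theta_{n:n}/r^\lambda_{n:n}$ is increasing and at least $1$. The latter property makes $F^\theta_{n:n}/F^\lambda_{n:n}$ increasing, and the density ratio is the product of these two ratios.
\end{proof}

Note that, by the first part, every translation invariant condition that guarantees the likelihood ratio order for even one shape parameter implies $\la\preceq^L\te$. The theorem also applies to pairs that no power transformation makes comparable by weak majorization.

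\begin{example}\label{ex:binom}
Fix $y,h>0$ and $k\ge2$. For $0\le j\le k$, place $\binom kj$ copies of $y+jh$ in $\te$ if $j$ is even, and in $\la$ if $j$ is odd. Then $L_\theta(s)\pm L_\lambda(s)=e^{-sy}(1\pm e^{-sh})^k$, so
\[
\frac{L_\theta(s)}{L_\lambda(s)}=\frac{1+\tanh^k(sh/2)}{1-\tanh^k(sh/2)}
\]
is increasing. In particular, $X^\lambda_{4:4}\le_{lr}X^\theta_{4:4}$ for $\la=(2,2,2,4)$, $\te=(1,3,3,3)$ and $\alpha\le1/2$. Yet $\la^\beta\preceq^w\te^\beta$ fails for every $\beta>0$, because $1+2\cdot3^\beta\ge3\cdot9^{\beta/3}>3\cdot2^\beta$.
\end{example}

Next we use Theorem \ref{th:char} to determine how far the partial sums may rise.

\begin{theorem}\label{th:sharp}
Let $C_j$ be given by (\ref{eq:Cj}). For independent Weibull components with common shape $0<\alpha\le1/2$,
\[
0\le D_j\le C_jD_k\ \text{ for all }1\le k<j\le n\quad\Rightarrow\quad X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}.
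\]
If any one of $C_2,\dots,C_n$ is replaced by a larger number, the implication is false for every $\alpha>0$.
\end{theorem}

\begin{proof}
With $M$ as in (\ref{eq:M}),
\begin{equation}\label{eq:LM}
s\,\frac{d}{ds}\log\frac{L_\theta(s)}{L_\lambda(s)}=M(s\la)-M(s\te).
\end{equation}
By Theorem \ref{th:char}, it suffices to show that $M$ increases along the segment from $s\te$ to $s\la$. Each point ${\bm x}$ of the segment has increasing entries, and the directional derivative there is a positive multiple of
\begin{equation}\label{eq:abel}
\sum_{i=1}^n(\lambda_i-\theta_i)\gamma_i=\sum_{k=1}^nD_k(\gamma_k-\gamma_{k+1}),\qquad\gamma_{n+1}:=0 .
\end{equation}
The function $y\mapsto e^{-y}(1+M({\bm x})-y)$ first decreases and then increases to $0$, and $\gamma_1>0$. Hence $\gamma_1,\dots,\gamma_{n+1}$ decreases up to some index $m\ge2$ and increases afterwards. If $m=n+1$, all terms on the right of (\ref{eq:abel}) are nonnegative. Otherwise, let $\mu=\min_{k<m}D_k$. For $j\ge m$ we have $D_j\le C_j\mu\le C_m\mu$. So (\ref{eq:abel}) is at least
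\[
\mu(\gamma_1-\gamma_m)+C_m\mu\gamma_m=\mu\bigl[\gamma_1+(C_m-1)\gamma_m\bigr],
\]
which is nonnegative by Lemma \ref{lem:gibbs}.

For the last assertion, fix $j$ and $C>C_j$. Let ${\bm d}$ be the vector whose $k$th partial sum is $1$ for $k<j$, $C$ for $k=j$, and $0$ for $k>j$. The derivative of $M$ at $\te$ in the direction ${\bm d}$ has the sign of
\begin{equation}\label{eq:neg}
\gamma_1+(C-1)\gamma_j-C\gamma_{j+1}.
\end{equation}
Let $\te$ have distinct entries, with $\theta_1,\dots,\theta_{j-1}\to1$, $\theta_j\to1+s_j$, and $\theta_i\to\infty$ for $i>j$. Then $\gamma_{j+1}\to0$, while $\gamma_1$ and $\gamma_j$ tend to their values in the equality case of Lemma \ref{lem:gibbs}, where $\gamma_j<0$. So (\ref{eq:neg}) is eventually negative.

Fix such a $\te$, and put $\la=\te+\varepsilon{\bm d}$ with $\varepsilon>0$ small. Then $\la$ has positive increasing entries, the relaxed hypothesis holds, and $M(\la)<M(\te)$. By (\ref{eq:LM}), $\la\preceq^L\te$ fails. By Theorem \ref{th:char}, for each $\alpha>0$ the likelihood ratio order fails for some translate of the pair, and translation leaves the $D_k$ unchanged.
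\end{proof}

Since $C_j\downarrow1+e^2$, the best constant valid for all $n$ in Corollary \ref{cor:eight} equals $1+e^2$ for $\alpha\le1/2$, and lies in $[8,1+e^2]$ for $1/2<\alpha\le1$.

The following consequence compares systems through the gaps between consecutive parameters.

\begin{corollary}\label{cor:gaps}
Suppose that $\lambda_{i+1}-\lambda_i\le\theta_{i+1}-\theta_i$ for all $i<n$ and that $\sum_i\lambda_i\ge\sum_i\theta_i$. Then $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$ for every $n$ if $0<\alpha\le1/2$, and for $n\le8$ if $0<\alpha\le1$.
\end{corollary}

\begin{proof}
The differences $d_i=\lambda_i-\theta_i$ are decreasing. So $D_k/k$ is decreasing and nonnegative, and Corollary \ref{cor:eight} applies when $n\le8$. For general $n$, let ${\bm x}$ have increasing entries and put $p_i=e^{-x_i}/\sum_le^{-x_l}$. The derivative of $M$ in the direction ${\bm d}$ is
\[
\sum_ip_id_i-\sum_ip_id_i\bigl(x_i-M({\bm x})\bigr).
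\]
By Chebyshev's sum inequality, the first sum is at least $D_n/n\ge0$ and the second is nonpositive. Now use (\ref{eq:LM}) and Theorem \ref{th:char}.
\end{proof}

It remains to ask whether $\la\preceq^L\te$ suffices on the whole range $0<\alpha\le1$. It does not. In fact, for exponential components, even raising all the failure rates by the same amount need not give the order.

\begin{example}
Let $\alpha=1$ and $\te=(1,b,\dots,b)$, where $(n-1)u(b)=u(1)$; thus $b\to\infty$ as $n\to\infty$. Let $\la=\te+\varepsilon$ with $\varepsilon>0$, so that $\la\preceq^L\te$. By (\ref{eq:score}), at $t=1$ and as $\varepsilon\to0$,
\[
\frac{d}{dt}\log\frac{f^\theta_{n:n}(t)}{f^\lambda_{n:n}(t)}=\frac{\varepsilon}{U_\theta}\sum_{i=1}^ng_K(\theta_i)+O(\varepsilon^2),\qquad K=2u(1)+\frac{v(1)+v(b)}2 .
\]
As $n\to\infty$, we have $K=b/2+O(1)$ and $q(b)/u(b)=1+O(1/b)$. Hence (\ref{eq:g}) gives
\[
\sum_{i=1}^ng_K(\theta_i)=-\bigl[u(1)-q(1)\bigr]\frac b2+O(1)\longrightarrow-\infty .
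\]
So for each large $n$ and all sufficiently small $\varepsilon$, $X^\lambda_{n:n}\nleq_{lr}X^\theta_{n:n}$. In particular, some bound on $n$ is needed in Corollary \ref{cor:gaps} when $\alpha=1$.
\end{example}

\begin{example}
Let $\alpha\ge5/6$, and suppose that all the pairs of Example \ref{ex:binom} were ordered in likelihood ratio. Put $\tilde u(y)=u(y^\alpha)$. Comparing reverse hazard rates at $t=1$ gives
\[
\sum_{j=0}^k(-1)^j\binom kj\tilde u(y+jh)\ge0\qquad\text{for all }y,h>0,\ k\ge2 .
\]
The positive decreasing function $\tilde u$ would then be completely monotone, and hence log-convex. With $x=y^\alpha$, this says that $-(\log\tilde u)'(y)=\alpha(v(x)-1)x^{-1/\alpha}$ is decreasing, that is, $v(1-u)/(v-1)\le1/\alpha$. At $x=3$ the left side is $1.233\ldots>6/5$, a contradiction. So $\la\preceq^L\te$ is insufficient for some $n$.
\end{example}

Finally, if $X\sim W(\alpha,\lambda)$, then $X^\beta\sim W(\alpha/\beta,\lambda^\beta)$. This transfers our results to every shape parameter.

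\begin{corollary}
Let $\alpha>0$. Then $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$ in each of the following cases:
\begin{itemize}
\item[(i)] for some $\beta\ge\alpha$, we have $\la^\beta\preceq^w\te^\beta$ and this pair satisfies (a) or (b) of Theorem \ref{th:eight};
\item[(ii)] for some $\beta\ge2\alpha$, we have $\la^\beta\preceq^L\te^\beta$.
\end{itemize}
\end{corollary}

Case (i) with $\beta=\alpha$ includes the comparisons that \citet{TK15} state for arbitrary $\alpha$, since there $\theta_i\le\lambda_i$ for all $i$ and no $\theta_i$ lies strictly between $\lambda_1$ and $\lambda_n$.

\end{document}
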